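\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{notation}{Notation}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\xt}{x_{\mathrm t}}
\newcommand{\yt}{y_{\mathrm t}}
\DeclareMathOperator{\argmax}{argmax}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\esssup}{ess\,sup}

\title{Exact Conditions Under Which a Robbins--Monro Sequence Can Use Any Continuous Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how rough the prior in the prior-information Robbins--Monro sequence of Liu, Ma and Goetz may be. This sequence multiplies a prior density for the root by a normal density of spread $c_i$, centred at the Robbins--Monro step of gain $s_i$, and moves to the maximum of the product. Its convergence was known for Gaussian mixtures and for priors with a bounded logarithmic derivative. For regular schedules and under a mild tail condition, we show that it converges almost surely to the root for every continuous prior if and only if $c_i=O(s_i)$. It does so for every prior whose logarithm has modulus of continuity $\omega$ if and only if $c_i^2\omega(s_i)=o(s_i^2)$. Both equivalences hold for each nondegenerate noise law of finite variance. When $c_i=O(s_i)$, the sequence has a limit even for a discontinuous prior, but the limit can be wrong, and we find the critical jump height. We finally extend the convergence theorem to several dimensions.
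\end{abstract}

\section{Introduction}
Robbins and Monro \cite{RM} showed how to solve $f(\xt)=\yt$ when $f$ is available only through noisy observations $y_i=f(x_i)+\varepsilon_i$. The Robbins--Monro (RM) sequence is
\[
x_{i+1}=x_i-s_i(y_i-\yt),\qquad \sum_i s_i=\infty,\qquad \sum_i s_i^2<\infty .
\]
Blum \cite{Blum} proved that it converges almost surely (a.s.) if $f$ grows at most linearly and $f-\yt$ has, locally uniformly, the sign of $x-\xt$.

Often a density $P$ for $\xt$ is known from earlier cases. To use it, Liu, Ma and Goetz \cite{LMG} introduced the prior-information RM sequence
\begin{equation}\label{eq:seq}
x_{i+1}\in\argmax_x\Big(P(x)\,\mathcal N\big(x\mid x_i-s_i(y_i-\yt),\,c_i^2\big)\Big)
\end{equation}
with $c_i=c_0/i$. For bounded symmetric noise, they give convergence theorems for Gaussian priors, for finite mixtures of Gaussians of equal variance, and for priors with $|P'/P|$ bounded. The last of these, \cite[Theorem 6.3]{LMG}, also requires $s_i=1/i$ and $|f-\yt|\ge\delta>0$ off the root. In \cite[Section 6.4]{LMG} they suggest, without a proof, that any bounded positive prior with finitely many jumps should do, and they leave the multidimensional sequence open. The same authors later treated a different sequence, which accumulates the normal factors, in one and several dimensions \cite{LMG2}. There too the prior is Gaussian or has a bounded logarithmic derivative.

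The step \eqref{eq:seq} applies the proximal map \cite{Moreau} of $-c_i^2\log P$. For $c_i^2=s_i$ it is the stochastic proximal gradient method, which seeks the solution of a penalised problem rather than $\xt$. Rosasco et al.\ \cite{RVV} and Madariaga \cite{Mad} studied that method for convex penalties. Xu et al.\ \cite{XJY} and Atenas et al.\ \cite{AJPT} allow nonconvex nonsmooth penalties and control the noise by sampling in batches. One may also regard the pull of the prior as a bias in the observations. A suitably vanishing bias is known to be harmless; see Kushner and Yin \cite{KY} and Karandikar and Vidyasagar \cite{KV}. Our sufficient conditions rest on that principle. It does not by itself control a prior with irregular tails, and it does not say what happens when the pull is as large as the RM step.

In this paper, we replace the sufficient conditions of \cite{LMG} by necessary and sufficient ones. Our main result, Theorem \ref{thm:main}, states that for regular schedules, and among priors satisfying a mild tail condition,
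\begin{align*}
x_i\to\xt\text{ a.s.\ for every continuous prior}&\iff c_i=O(s_i),\\
x_i\to\xt\text{ a.s.\ whenever $\log P$ has modulus }\omega&\iff c_i^2\,\omega(s_i)=o(s_i^2).
\end{align*}
For $s_i=1/i$, the choice $c_i=c_0/i$ is therefore the widest that works for all continuous priors. If the noise is bounded and $0<m\le f'\le M$, as in \cite{LMG}, every positive prior satisfies the tail condition. The necessity holds for each nondegenerate noise law, including the Gaussian, and the failure has probability one. Its proof uses a discrete analogue of the flashing ratchet of Ajdari and Prost \cite{AP} and Astumian and Bier \cite{AB}, in which a periodic potential turns centred noise into directed motion. We also settle the suggestion on jumps: it is false for bounded noise and true for noise that is unbounded in both directions.

Section \ref{s:setup} fixes the setting. Section \ref{s:arb} shows that the sequence has a limit for an arbitrary prior, and Section \ref{s:cont} deduces convergence to the root. Section \ref{s:nec} proves necessity. Sections \ref{s:disc} and \ref{s:multi} treat discontinuous priors and several dimensions, and Section \ref{s:concl} lists what remains open.

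\section{The prior-information Robbins--Monro sequence}\label{s:setup}
\subsection{Formalism}
\begin{notation}
We write $g=f-\yt$ and $\xi_i=-\varepsilon_i$. The supremum norm is $\|\cdot\|$.
\end{notation}

\begin{definition}
A \emph{prior} is a bounded upper semicontinuous probability density $P$ such that $\{P>0\}$ is an interval whose interior $I$ contains $\xt$. We put $V=\log(\|P\|/P)\in[0,\infty]$. We call the prior \emph{continuous} if it is continuous on $I$.
\end{definition}

\begin{definition}
Let $s_i,c_i>0$ be deterministic, and let
\[
\Pi_i(\mu)=\argmin_x\big\{(x-\mu)^2+2c_i^2V(x)\big\}.
\]
This set is nonempty because $V$ is nonnegative and lower semicontinuous. The sequence \eqref{eq:seq} is
\[
\mu_i=x_i-s_ig(x_i)+s_i\xi_i,\qquad x_{i+1}\in\Pi_i(\mu_i).
\]
The starting point and the rule for breaking ties are arbitrary, subject to Assumption \ref{a:noise}.
\end{definition}

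\begin{definition}
A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes only at $0$. In particular, $\omega(r)/r$ is nonincreasing. A prior belongs to $\mathcal C_\omega$ if every point of $I$ has a neighbourhood on which $|V(x)-V(y)|\le L\,\omega(|x-y|)$ for some $L$.
\end{definition}

\begin{assumption}\label{a:noise}
$\sum s_i=\infty$ and $\sum s_i^2<\infty$. For some filtration, $x_i$ is $\F_i$-measurable, $\xi_i$ is $\F_{i+1}$-measurable, $E[\xi_i\mid\F_i]=0$, and $\sup_iE|\xi_i|^2<\infty$.
\end{assumption}

\begin{assumption}\label{a:f}
$g$ is Borel, $|g(x)|\le C(1+|x|)$, and for every $\delta\in(0,1)$,
\[
\inf\{\operatorname{sgn}(x-\xt)\,g(x):\ \delta\le|x-\xt|\le1/\delta\}>0 .
\]
\end{assumption}

Assumptions \ref{a:noise} and \ref{a:f} are essentially Blum's, and \textbf{they are in force until the end of Section \ref{s:disc}}. The next two are used only where stated.

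\begin{assumption}[Tails]\label{a:tail}
One of the following holds at the right end of $I$, and the mirror image of one of them holds at the left end.
\begin{enumerate}
\item[(a)] $P$ is nonincreasing on $[R,\infty)$ for some $R\in I$.
\item[(b)] $\sup I=\infty$, $V$ is Lipschitz on some $[R,\infty)$, and $\liminf_{x\to\infty}g(x)>0$.
\item[(c)] $\sup I=\infty$, and there is a constant $b$ with $|\xi_i|\le b<\liminf_{x\to\infty}g(x)$ for all $i$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Regularity]\label{a:reg}
Each $\xi_i$ is independent of $\F_i$ and has the law of a fixed nondegenerate variable $\xi$. The function $g$ is continuous, $s_i$ is nonincreasing, $s_{i+1}/s_i=1+O(s_i)$, and $c_{i+1}/c_i=1+O(s_i)$.
\end{assumption}

The conditions on the schedules hold for $s_i=s_1i^{-\gamma}$ and $c_i=c_0i^{-\beta}$ with $1/2<\gamma\le1$.

We will use three elementary facts. First, $\sum s_i\xi_i$ converges a.s., since its partial sums form an $L^2$-bounded martingale. We discard the null set on which it does not. Second, $x\mapsto x+Cs_i(1+|x|)$ is nondecreasing once $Cs_i\le1$, and then
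\begin{equation}\label{eq:growth}
x_i\le z\quad\Longrightarrow\quad\mu_i\le z+Cs_i(1+|z|)+s_i\xi_i .
\end{equation}
Third, every $p\in\Pi_i(\mu)$ has $V(p)<\infty$ and satisfies
\begin{equation}\label{eq:basic}
(p-\mu)^2\le(z-\mu)^2+2c_i^2\big(V(z)-V(p)\big)\qquad\text{for all }z .
\end{equation}

\subsection{Interpretation}
Taking $z=\mu$ in \eqref{eq:basic} shows that the prior moves the RM step by at most $c_i\sqrt{2(V(\mu)-V(p))}$. The observation moves it by an amount of order $s_i$. Hence the prior is negligible when $(c_i/s_i)^2$ times the oscillation of $V$ over a distance $s_i$ tends to zero.

The converse is less obvious. A ripple in $V$ pulls in both directions, and unbounded noise carries the sequence over any single ripple. However, the sequence does not sample the ripples uniformly, so their pulls need not cancel. Section \ref{s:nec} shows that, for every noise law, some periodic ripple produces a net drift.

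\section{Existence of a limit for arbitrary prior}\label{s:arb}

\begin{lemma}\label{lem:order}
Let $z\in I$ and $p\in\Pi_i(\mu)$. If $\mu\le z$, then $p\le z+c_i\sqrt{2V(z)}$. If $\mu\ge z$, then $p\ge z-c_i\sqrt{2V(z)}$.
\end{lemma}
\begin{proof}
If $z$ lies between $\mu$ and $p$, then $(p-z)^2\le(p-\mu)^2-(z-\mu)^2\le2c_i^2V(z)$ by \eqref{eq:basic}. In the remaining cases the claim is trivial.
\end{proof}

\begin{definition}
A point $a\in I$ is \emph{transparent} if, for every $\eta>0$, there are a neighbourhood $U$ of $a$ and a summable sequence $r_i\ge0$ such that $|p-\mu|\le\eta s_i+r_i$ for all large $i$, all $\mu\in U$ and all $p\in\Pi_i(\mu)$.
\end{definition}

\begin{lemma}\label{lem:transp}
In each of the following cases, $c_i\to0$ and the point $a\in I$ is transparent.
\begin{enumerate}
\item[(i)] $P$ is continuous at $a$ and $c_i=O(s_i)$.
\item[(ii)] $P\in\mathcal C_\omega$ and $c_i^2\omega(s_i)=o(s_i^2)$.
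\item[(iii)] $V$ is bounded near $a$ and $c_i=o(s_i)$.
\item[(iv)] $V$ is Lipschitz near $a$ and $\sum c_i^2<\infty$.
\end{enumerate}
In cases (i)--(iii), moreover, $c_i^2=o(s_i)$.
\end{lemma}
\begin{proof}
The claims on $c_i$ are clear; in case (ii), use $\omega(s)\ge s\,\omega(1)$ for $s\le1$. Take a small $\delta>0$ with $U'=[a-2\delta,a+2\delta]\subset I$, and let $|\mu-a|\le\delta$. Lemma \ref{lem:order} with $z=a\pm\delta$ gives $\Pi_i(\mu)\subset U'$ for large $i$, uniformly in $\mu$. For $p\in\Pi_i(\mu)$ and $D=|p-\mu|$ we thus have
\[
D^2\le2c_i^2\big(V(\mu)-V(p)\big),\qquad \mu,p\in U'.
\]
This proves (i) and (iii). In case (iv) it gives $D\le2Lc_i^2$, which is summable.

In case (ii) it gives $D^2\le2Lc_i^2\omega(D)$. Let $\eta\le1$ and suppose that $D>\eta s_i$. Then $\omega(D)/D\le\omega(\eta s_i)/(\eta s_i)\le\omega(s_i)/(\eta s_i)$. Hence $D\le2Lc_i^2\omega(s_i)/(\eta s_i)=o(s_i)$, which is impossible for large $i$.
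\end{proof}

The next lemma adapts the crossing argument of Blum \cite{Blum}. It holds path by path, so no exceptional set depends on $a$.

\begin{lemma}\label{lem:cross}
Let $c_i\to0$, and let $a\ne\xt$ be transparent. Then neither $\lim x_i=a$ nor $\liminf x_i<a<\limsup x_i$ is possible.
\end{lemma}
\begin{proof}
By symmetry, let $a>\xt$. Choose $\eta>0$ with $g\ge2\eta$ near $a$. For small $\delta>0$ and large $i$, transparency gives
\begin{equation}\label{eq:drift}
|x_i-a|\le\delta\quad\Longrightarrow\quad x_{i+1}\le x_i-\eta s_i+s_i\xi_i+r_i .
\end{equation}
If $x_i\to a$, summing \eqref{eq:drift} gives the contradiction $x_i\to-\infty$.

Now let $\liminf x_i<a<\limsup x_i$. After decreasing $\delta$, there are arbitrarily large $n<n'$ with $x_n\le a-\delta$, $x_{n'}\ge a+\delta$, and $|x_i-a|<\delta$ for $n<i<n'$. For large $n$, \eqref{eq:growth} gives $\mu_n\le a-\delta/2$, and Lemma \ref{lem:order} with $z=a-\delta/2$ gives $x_{n+1}\le a$. By \eqref{eq:drift},
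\[
\delta\le x_{n'}-x_{n+1}\le\sum_{n<i<n'}(s_i\xi_i+r_i).
\]
The right side tends to $0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:ends}
Let Assumption \ref{a:tail} hold. If (b) or (c) is used at either end, let also $c_i^2=o(s_i)$. Then $x_i$ does not tend to an endpoint of $I$, finite or infinite.
\end{lemma}
\begin{proof}
Suppose that $x_i\to\sup I$. By the growth bound on $g$, also $\mu_i\to\sup I$.

(a) For large $i$, \eqref{eq:basic} with $z=\mu_i$ gives $x_{i+1}\le\mu_i$. So for a large $N$,
\[
x_{n+1}\le x_N-\sum_{i=N}^ns_ig(x_i)+\sum_{i=N}^ns_i\xi_i .
\]
The right side is bounded above, which excludes $\sup I=\infty$. If $\sup I<\infty$, then $\liminf g(x_i)>0$ and the right side tends to $-\infty$, which is also impossible.

(b) The same choice of $z$ gives $x_{i+1}\le\mu_i+2Lc_i^2=\mu_i+o(s_i)$. Since $\liminf g(x_i)>0$, summation again gives $x_n\to-\infty$.

(c) There are $\eta>0$ and $N$ such that $x_N\in I$ and, for $i\ge N$, both $\mu_i\le x_i-\eta s_i$ and $c_i^2\le\eta s_i$. We tilt $V$, as in Ekeland's principle \cite{Ek}: let $z$ minimise $V(x)+x$ over $[x_N,\infty)$. Suppose that $i\ge N$ and $x_i\le z<p=x_{i+1}$. Then \eqref{eq:basic} gives
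\[
(p-z)^2+2(p-z)(z-\mu_i)\le2c_i^2\big(V(z)-V(p)\big)\le2c_i^2(p-z).
\]
This contradicts $z-\mu_i\ge\eta s_i\ge c_i^2$. By induction, $x_i\le z$ for all $i\ge N$, so $x_i\not\to\infty$.
\end{proof}

\begin{theorem}\label{thm:limit}
Let $c_i=O(s_i)$. For every prior, the sequence $x_i$ converges a.s.\ in $[-\infty,\infty]$. Its limit is $\xt$, a discontinuity of $P$ in $I$, or an endpoint of $I$. Assumption \ref{a:tail} excludes the endpoints.
\end{theorem}
\begin{proof}
For $i\ge2$, $x_i$ lies in the closure of $I$. By Baire's theorem, the continuity points of the semicontinuous function $P$ are dense. If $\liminf x_i<\limsup x_i$, some continuity point $a\in I\setminus\{\xt\}$ therefore lies strictly between the two. This contradicts Lemmas \ref{lem:transp}(i) and \ref{lem:cross}. The same lemmas exclude such a point as the limit, and Lemma \ref{lem:ends} gives the last claim.
\end{proof}

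\section{Convergence for continuous prior}\label{s:cont}

\begin{theorem}\label{thm:suff}
Let Assumption \ref{a:tail} hold. Then $x_i\to\xt$ a.s.\ in each of the following cases.
\begin{enumerate}
\item[(i)] $P$ is continuous and $c_i=O(s_i)$.
\item[(ii)] $P\in\mathcal C_\omega$ and $c_i^2\omega(s_i)=o(s_i^2)$.
\item[(iii)] $V$ is locally bounded on $I$ and $c_i=o(s_i)$.
\item[(iv)] $V$ is locally Lipschitz on $I$, $\sum c_i^2<\infty$, and both ends are of type (a).
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:transp}, every point of $I$ is transparent. By Lemma \ref{lem:cross}, $x_i$ converges to $\xt$ or to an endpoint of $I$. Lemma \ref{lem:ends} excludes the endpoints.
\end{proof}

\begin{remark}
Case (iv) contains the theorems of \cite{LMG} on Gaussian priors and mixtures. Case (i) with tails of type (b) contains \cite[Theorem 6.3]{LMG}. If the noise is bounded and $0<m\le f'\le M$, then (c) holds whenever $I=\R$. In that setting, case (i) covers \emph{every} bounded, positive, continuous density, with no condition on smoothness or tails.
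\end{remark}

\section{Necessity of the conditions}\label{s:nec}
Assumption \ref{a:reg} holds in this section.

\subsection{A periodic ripple with a net drift}
We need a periodic ripple $W$ together with a corrected coordinate in which the drift is constant, as in the perturbed test function method \cite{KY}. It is easier to choose the coordinate first and then solve for $W$.

\begin{lemma}\label{lem:ratchet}
Let $\xi$ be nondegenerate with mean $0$. There are a number $v\ne0$ and smooth functions $W$ and $H$ with the following properties. The functions $W(u)$ and $H(u)-u$ are periodic, $\|W''\|\le1/2$, and
\begin{equation}\label{eq:ratchet}
G(T(u))=H(u)+v\qquad\text{for all }u,
\end{equation}
where $G(z)=E\,H(z+\xi)$ and $T(u)=\argmin_z\{\tfrac12(z-u)^2+W(z)\}$.
\end{lemma}
\begin{proof}
Let $\chi$ be a real trigonometric polynomial of any period, and let $\langle\cdot\rangle$ be the mean over that period. Put $\psi(z)=E\chi(z+\xi)$, $H_t(u)=u+t\chi(u)$ and $G_t(z)=EH_t(z+\xi)=z+t\psi(z)$. For small $|t|$, the function
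\[
D(t,v,z)=H_t^{-1}\big(G_t(z)-v\big)-z
\]
is smooth, and it is periodic in $z$. Let $J(t,v)=\langle D(t,v,\cdot)\rangle$.

\emph{Step 1: expansion of $J(t,0)$.} At $v=0$ we have $D+t\chi(z+D)=t\psi(z)$. With $\Delta=\psi-\chi$, Taylor's formula gives
\[
D=t\Delta-t^2\chi'\Delta+t^3\big(\chi'^2\Delta-\tfrac12\chi''\Delta^2\big)+O(t^4).
\]
Now $\langle\Delta\rangle=\langle\chi'\chi\rangle=0$ and $-\tfrac12\langle\chi''\Delta^2\rangle=\langle\chi'\Delta\Delta'\rangle$. Hence
\begin{equation}\label{eq:J}
J(t,0)=-t^2\langle\chi'\psi\rangle+t^3\langle\chi'\psi'(\psi-\chi)\rangle+O(t^4).
\end{equation}

\emph{Step 2: some $\chi$ makes a coefficient in \eqref{eq:J} nonzero.} Let $\phi$ be the characteristic function of $\xi$. If $\operatorname{Im}\phi(k)\ne0$ for some $k$, take $\chi(z)=\cos kz$. Then $\langle\chi'\psi\rangle=\tfrac k2\operatorname{Im}\phi(k)\ne0$.

Otherwise $\phi$ is real and even. Suppose that the cubic form $\langle\chi'\psi'(\psi-\chi)\rangle$ vanishes for all $\chi$. For each fixed period, its symmetric trilinear form then vanishes, and so does the complex-linear extension of that form. On exponentials with frequencies $k_1+k_2+k_3=0$, this reads
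\[
\sum_{\text{cyclic}}k_1k_2\big(\phi(k_1)+\phi(k_2)\big)\big(1-\phi(k_3)\big)=0 .
\]
Take $(k_1,k_2,k_3)=(jk,lk,-(j+l)k)$ with $k>0$ and positive integers $j,l$. Writing $\phi_j=\phi(jk)$ and dividing by $k_1k_2k_3$, we get
\begin{equation}\label{eq:triple}
\frac{(\phi_l+\phi_{j+l})(1-\phi_j)}{j}+\frac{(\phi_j+\phi_{j+l})(1-\phi_l)}{l}
=\frac{(\phi_j+\phi_l)(1-\phi_{j+l})}{j+l}.
\end{equation}
For $j=l=1$ this is
\begin{equation}\label{eq:double}
\phi(2k)=\phi(k)\,\frac{2\phi(k)-1}{2-\phi(k)} .
\end{equation}
By nondegeneracy, $\phi(k_0)<1$ for some $k_0>0$. The function $(2y-1)/(2-y)$ increases from $0$ to $1$ on $[1/2,1]$. So if $\phi>1/2$ everywhere, \eqref{eq:double} would make $\phi(2^nk_0)$ decrease geometrically, which is absurd. By continuity, there is thus a $k>0$ with $\phi_1=1/2$. For this $k$, \eqref{eq:double} gives $\phi_2=\phi_4=0$. The cases $(j,l)=(1,2)$ and $(1,3)$ of \eqref{eq:triple} become
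\[
\phi_3+\frac14=\frac{1-\phi_3}{6},\qquad\frac{\phi_3}{3}+\frac16=\frac18+\frac{\phi_3}{4}.
\]
The first gives $\phi_3=-1/14$ and the second gives $\phi_3=-1/2$, a contradiction.

\emph{Step 3: construction of $W$.} Fix $\chi$ as in Step 2, so that $J(t,0)\ne0$ for small $t\ne0$. Since $J(0,v)=-v$, the implicit function theorem gives $v(t)\to0$ with $J(t,v(t))=0$. Necessarily $v(t)\ne0$ for small $t\ne0$. Let $W$ be a primitive of $D(t,v(t),\cdot)$. It is periodic because its derivative has mean $0$. As $D(0,0,\cdot)=0$, we have $\|W''\|\le1/2$ for small $t$. Fix such a $t\neq0$, and put $H=H_t$ and $v=v(t)$. Then $z=T(u)$ satisfies $u=z+W'(z)=H^{-1}(G(z)-v)$, which is \eqref{eq:ratchet}.
\end{proof}

From now on, $W,H,G,T,v$ are those of Lemma \ref{lem:ratchet}. Adding a constant, we take $W\ge0$. Note that $G$ and $H$ are Lipschitz, and that $G$, $H$ and $T$ differ from the identity by bounded functions.

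\begin{lemma}\label{lem:step}
For a fixed $\ell>0$, put $\zeta_i=H(x_i/\ell+\xi_i)-G(x_i/\ell)$. There is a constant $C_0$, depending only on the law of $\xi$, such that $E[\zeta_i\mid\F_i]=0$, $|\zeta_i|\le|\xi_i|+C_0$, and the following holds.

Let $\theta\in(0,1)$, $|s_i/\ell-1|\le\theta$ and $|g(x_i)|\le\theta$. Suppose that, for $z$ in an interval containing $x_{i+1}/\ell$ and $T(\mu_i/\ell)$,
\[
\ell^{-2}c_i^2\,V(\ell z)=W(z)+E_1(z)+E_2(z),
\]
where $E_1$ is $\theta$-Lipschitz and $|E_2|\le\theta^2$. Then
\begin{equation}\label{eq:step}
\big|G(x_{i+1}/\ell)-G(x_i/\ell)-v-\zeta_i\big|\le C_0\theta\,(1+|\xi_i|).
\end{equation}
\end{lemma}
\begin{proof}
The claims on $\zeta_i$ follow from the definition of $G$ and the boundedness of $H(u)-u$. Put $u=\mu_i/\ell$, $z^*=x_{i+1}/\ell$ and $\Phi(z)=\tfrac12(z-u)^2+W(z)$. The function $\Phi$ is minimal at $T(u)$, and $\Phi''\ge1/2$. By the definition of $x_{i+1}$, the function $\Phi+E_1+E_2$ is no larger at $z^*$ than at $T(u)$. Therefore
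\[
\tfrac14(z^*-T(u))^2\le\Phi(z^*)-\Phi(T(u))\le\theta|z^*-T(u)|+2\theta^2,
\]
so $|z^*-T(u)|\le6\theta$. Also $|u-x_i/\ell-\xi_i|\le\theta|\xi_i|+2\theta$. Now \eqref{eq:step} follows from \eqref{eq:ratchet}, because $G$ and $H$ are Lipschitz.
\end{proof}

\subsection{Priors for which convergence fails}

\begin{theorem}\label{thm:nec}
\begin{enumerate}
\item[(i)] If $c_i/s_i$ is unbounded, there is a continuous prior with $\Pr(x_i\to\xt)=0$.
\item[(ii)] If $c_i^2\omega(s_i)/s_i^2\not\to0$, there is such a prior in $\mathcal C_\omega$.
\end{enumerate}
The prior is positive on $\R$, has tails of type (a), and does not depend on the starting point or on the rule for ties.
\end{theorem}
\begin{proof}
For $\tau\in(0,1]$, the \emph{block at $n$} consists of the $N=\lfloor\tau/s_n\rfloor$ indices $n\le i<n+N$. The gains in a block sum to at most $\tau$. By Assumption \ref{a:reg}, there is thus a $K\geq1$, independent of $\tau$, such that for large $n$
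\begin{equation}\label{eq:block}
|s_i/s_n-1|\le K\tau,\qquad|c_i^2/c_n^2-1|\le K\tau\qquad\text{in the block at }n .
\end{equation}
On the event $\mathcal B=\{x_i\to\xt\}$ we have $g(x_i)\to0$ and $\mu_i\to\xt$.

\emph{Case 1: $c_n^2\ge\rho s_n$ for some $\rho>0$ and infinitely many $n$.} Take the Laplace prior with $V(x)=|x-\xt-1|$, which lies in every $\mathcal C_\omega$. On $\mathcal B$, the first-order condition gives $x_{i+1}=\mu_i+c_i^2$ for large $i$. Take $\tau=1/(2K)$ and sum over the block at such an $n$:
\[
x_{n+N}-x_n+\sum s_ig(x_i)-\sum s_i\xi_i=\sum c_i^2\ge\rho Ns_n/2 .
\]
The left side tends to $0$ and the right side to $\rho\tau/2$. Hence $\mathcal B$ is null.

\emph{Case 2: $c_n^2=o(s_n)$.} Along some infinite set of indices, $s_n^2/c_n^2\to0$. In (ii) we choose the set so that $s_n^2/c_n^2\le K'\omega(s_n)$ on it. We pick $n_1<n_2<\cdots$ from this set and write $\ell_k=s_{n_k}$ and $A_k=\ell_k^2/c_{n_k}^2$. Then $A_k\to0$ and $A_k/\ell_k\to\infty$. So we can pick the $n_k$ sparsely enough that $\ell_k$ decreases strictly and
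\begin{equation}\label{eq:lac}
\sum_{j>k}A_j\le\frac{A_k}{k},\qquad\sum_{j<k}\frac{A_j}{\ell_j}\le\frac{A_k}{k\ell_k}.
\end{equation}
Let $\lambda$ be smooth, compactly supported, and equal to $1$ on a bounded open interval $U\ni\xt$. Define a Weierstrass-type series and a prior by
\[
S(x)=\sum_kA_kW(x/\ell_k),\qquad P(x)\propto\exp\big(-x^2/2-\lambda(x)S(x)\big).
\]
The series converges uniformly, so $P$ is continuous. In (ii), for $\ell_{k+1}\le r<\ell_k$, \eqref{eq:lac} gives
\[
|S(x+r)-S(x)|\le2\|W'\|\,\frac{rA_k}{\ell_k}+4\|W\|A_{k+1}\le K'\big(2\|W'\|+4\|W\|\big)\,\omega(r).
\]
Here we used $\omega(\ell_k)/\ell_k\le\omega(r)/r$ and $\omega(\ell_{k+1})\le\omega(r)$. Thus $P\in\mathcal C_\omega$.

Let $i$ lie in the block at $n_k$, and put $q_i=c_i^2/c_{n_k}^2$. For $\ell_kz\in U$ we have $\ell_k^{-2}c_i^2V(\ell_kz)=W(z)+E_1(z)+E_2(z)$, where
\begin{align*}
E_1(z)&=(q_i-1)W(z)+\frac{q_i}{A_k}\Big(\text{const}+\frac{\ell_k^2z^2}{2}+\sum_{j<k}A_jW(\ell_kz/\ell_j)\Big),\\
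E_2(z)&=\frac{q_i}{A_k}\sum_{j>k}A_jW(\ell_kz/\ell_j).
\end{align*}
By \eqref{eq:block} and \eqref{eq:lac}, the Lipschitz constant of $E_1$ is at most $K\tau\|W'\|+O(\ell_k/A_k+1/k)$, and $|E_2|=O(1/k)$. Fix $\theta\in(0,1)$ with
\begin{equation}\label{eq:theta}
C_0\theta\,(1+E|\xi|)<|v|,
\end{equation}
and then fix $\tau$ with $K\tau(1+\|W'\|)<\theta$. On $\mathcal B$, for large $k$, Lemma \ref{lem:step} applies with $\ell=\ell_k$ at all $N_k$ indices of the block at $n_k$. Sum \eqref{eq:step} over the block, multiply by $\ell_k$, and use $\ell_kG(x/\ell_k)=x+O(\ell_k)$. This yields
\[
|v|N_k\ell_k\le|x_{n_k+N_k}-x_{n_k}|+O(\ell_k)+\Big|\ell_k\sum\zeta_i\Big|+C_0\theta\,\ell_k\sum(1+|\xi_i|).
\]
The martingale sums $\ell_k\sum\zeta_i$ and $\ell_k\sum(|\xi_i|-E|\xi|)$ are defined on the whole probability space and have second moments $O(N_k\ell_k^2)=O(\ell_k)$. They therefore tend to $0$ a.s.\ along a subsequence. Since $N_k\ell_k\to\tau$, we obtain $|v|\tau\le C_0\theta\tau(1+E|\xi|)$ almost everywhere on $\mathcal B$. By \eqref{eq:theta}, $\mathcal B$ is null.
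\end{proof}

\begin{remark}
In Case 2, $\|S\|\le2A_1\|W\|$, and $A_1$ can be arbitrarily small. An arbitrarily small relative change of a Gaussian prior therefore destroys convergence.
\end{remark}

Theorems \ref{thm:suff} and \ref{thm:nec} together give the main result.

\begin{theorem}\label{thm:main}
Fix $f$, the noise law and the schedules, subject to Assumptions \ref{a:noise}, \ref{a:f} and \ref{a:reg}, and consider the priors that satisfy Assumption \ref{a:tail}.
\begin{enumerate}
\item[(i)] $x_i\to\xt$ a.s.\ for every continuous prior if and only if $c_i=O(s_i)$.
\item[(ii)] For each modulus $\omega$, $x_i\to\xt$ a.s.\ for every prior in $\mathcal C_\omega$ if and only if $c_i^2\omega(s_i)=o(s_i^2)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Let $s_i=s_1i^{-\gamma}$ and $c_i=c_0i^{-\beta}$. The condition for continuous priors is $\beta\ge\gamma$. The condition for priors that are locally H\"older of order $\alpha\in(0,1]$ is $\beta>\gamma(1-\alpha/2)$.
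\end{remark}

\section{Convergence for discontinuous prior}\label{s:disc}
By Theorem \ref{thm:suff}(iii), discontinuities of a locally bounded $V$ are harmless when $c_i=o(s_i)$. In this section, Assumption \ref{a:reg} holds and $c_i/s_i\to\kappa\in(0,\infty)$. This includes $s_i=s_1/i$ with $c_i=c_0/i$.

\subsection{Prior with jumps}
Suppose that $V$ has finite one-sided limits at every point of $I$, as for a histogram with positive bars. For $a\in I$ with $a<\xt$, put
\[
h(a)=\kappa\sqrt{2\log\frac{P(a)}{P(a+)}},\qquad\rho(a)=|g(a)|+\esssup\xi .
\]
For $a>\xt$, use $P(a-)$ and $\esssup(-\xi)$ instead. In units of $s_i$, $h(a)$ is the distance from which the jump pulls the sequence back, and $\rho(a)$ is the longest RM step from $a$ towards the root.

\begin{theorem}\label{thm:jump}
Let $a\in I$ and $a<\xt$; the case $a>\xt$ is symmetric.
\begin{enumerate}
\item[(i)] If $\rho(a)<h(a)$, there is a deterministic $n_0$ such that, a.s., $x_i\le a$ implies $x_{i+1}\le a$ for all $i\ge n_0$.
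\item[(ii)] If $\rho(a)>h(a)$, then $\Pr(x_i\to a)=0$.
\end{enumerate}
Consequently, under Assumption \ref{a:tail}, $x_i\to\xt$ a.s.\ if $\rho>h$ at every discontinuity in $I\setminus\{\xt\}$. This is always so when the noise is unbounded in both directions.
\end{theorem}
\begin{proof}
Write $h=h(a)$ and $\gamma=-g(a)>0$.

(i) Choose $\rho(a)<h_1<h_2<h$. Let $i$ be large and $x_i\le a$. Then $\mu_i\le a+h_1s_i$: for $x_i$ near $a$ this follows from the continuity of $g$, and otherwise from \eqref{eq:growth}. Suppose that $p=x_{i+1}>a$. By Lemma \ref{lem:order}, $p\le a+o(1)$, so $2c_i^2(V(p)-V(a))\ge h_2^2s_i^2$. Now \eqref{eq:basic} with $z=a$ gives
\[
(p-\mu_i)^2+h_2^2s_i^2\le(a-\mu_i)^2 .
\]
As $p>a$, this forces $\mu_i>a$ and then $\mu_i\ge a+h_2s_i$, a contradiction. All thresholds on $i$ used here are deterministic, because $\xi$ is bounded above.

(ii) Choose $b$ with $\Pr(\xi\ge b)>0$ and $\gamma+b>h$. Then choose $\eta>0$ with $3\eta<\gamma$ and $\gamma+b-3\eta\ge h+\eta$. We claim that, for a small neighbourhood $U$ of $a$, large $i$, and $\mu,p\in U$ with $p\in\Pi_i(\mu)$,
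\begin{equation}\label{eq:pull}
p\ge\min(\mu,a)-\eta s_i,\qquad\text{and}\qquad p\ge\mu-\eta s_i\ \text{ if }\ \mu\ge a+(h+\eta)s_i .
\end{equation}
For the first bound, let $p<z=\min(\mu,a)$. By \eqref{eq:basic}, $(z-p)^2\le2c_i^2(V(z)-V(p))$. Since $V(a)\le V(a-)$, the difference $V(z)-V(p)$ is below any given positive number when $U$ is small. For the second bound, use $(p-\mu)^2\le2c_i^2(V(\mu)-V(p))$. If $p>a$, the difference is again small. If $p\le a$, it exceeds $V(a+)-V(a)$ by at most a small amount. Then $|p-\mu|<(h+\eta)s_i$, contrary to the assumption on $\mu$. This proves \eqref{eq:pull}.

We may also assume that $-g\ge\gamma-\eta$ on $U$. Take $N$ so large that \eqref{eq:pull} and $s_i\le2s_{i+1}$ hold for $i\ge N$. Let $\mathcal B_N$ be the event that $x_i\to a$ and $x_i,\mu_i\in U$ for all $i\ge N$. It suffices to show that each $\mathcal B_N$ is null. Put $X_j=\gamma-3\eta+\xi_j$, which has positive mean. On $\mathcal B_N$, for $i\ge N$, \eqref{eq:pull} gives
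\begin{align}
\mu_{i+1}&\ge\min(\mu_i,a)+s_{i+1}X_{i+1},\label{eq:w1}\\
\mu_{i+1}&\ge\mu_i+s_{i+1}X_{i+1}\qquad\text{if }\mu_i\ge a+(h+\eta)s_i .\label{eq:w2}
\end{align}
Since $\sum s_jX_j=\infty$, \eqref{eq:w1} shows that $\mu_i\ge a$ infinitely often on $\mathcal B_N$. Consider
\[
\mathcal E_i=\{\xi_{i+1}\ge b\}\cap\{X_{i+2}+\dots+X_n\ge0\text{ for all }n\ge i+2\}.
\]
This event is independent of $\F_{i+1}$. Its probability $q$ does not depend on $i$, and $q>0$ because a random walk with positive mean stays nonnegative with positive probability. On $\mathcal E_i$, summation by parts and the monotonicity of $s_j$ give $\sum_{j=i+2}^ns_jX_j\ge0$ for all $n$.

On $\mathcal B_N\cap\{\mu_i\ge a\}\cap\mathcal E_i$, \eqref{eq:w1} gives $\mu_{i+1}\ge a+(h+\eta)s_{i+1}$. Induction with \eqref{eq:w2} then gives
\[
\mu_n\ge\mu_{i+1}+\sum_{j=i+2}^ns_jX_j\ge\mu_{i+1}\qquad\text{for all }n>i .
\]
This contradicts $\mu_n\to a$. Hence $\Pr(\mathcal B_N\mid\F_{i+1})\le1-q$ on $\{\mu_i\ge a\}$. By L\'evy's zero--one law, these conditional probabilities tend to $1$ a.s.\ on $\mathcal B_N$. So $\mathcal B_N$ is null.

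The final statement follows from (ii) and Theorem \ref{thm:limit}, since a function with one-sided limits has at most countably many discontinuities.
\end{proof}

\begin{remark}
The following example refutes the suggestion in \cite[Section 6.4]{LMG} for every starting point. Let $g(x)=x$ and $s_i=c_i=1/i$, and let $\xi$ be uniform on $[-1,1]$. Let $P(x)$ be proportional to $e^{-x^2/2}$ for $x\le-1$ and to $e^{-3-x^2/2}$ for $x>-1$. If $i=1$ or $x_i\le-1$, then $\mu_i\le-1+2/i$. For a maximiser $p>-1$, \eqref{eq:basic} with $z=-1$ would give $(p-\mu_i)^2+5/i^2\le(1+\mu_i)^2$, and hence $\mu_i\ge-1+\sqrt5/i$. So $x_i\le-1$ for all $i\ge2$, although $\xt=0$.
\end{remark}

\subsection{Prior with one oscillating discontinuity}
Unbounded noise overcomes every jump, but it does not overcome every discontinuity.

\begin{theorem}\label{thm:osc}
Let $s_i=s_1/i$ and $c_i=\kappa s_i$, and let the noise be unbounded in both directions. There are a point $a\ne\xt$ and a prior such that $\Pr(x_i\to a)>0$ for every starting point. The prior is smooth except at $a$, and it lies between two positive multiples of a normal density.
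\end{theorem}
\begin{proof}
Reflecting the line if necessary, assume $v<0$. Fix $\theta$ as in \eqref{eq:theta}. Choose $a<\xt$ and $w>0$ with $|g|\le\theta$ on $[a-w,a]$. Put $n_k=\lceil(1+\tau)^k\rceil$ and $\ell_k=s_{n_k}$, with $\tau>0$ so small that
\[
|s_i/\ell_k-1|\le\theta,\qquad|s_i^2/\ell_k^2-1|\,\|W'\|\le\theta/2\qquad(n_k\le i<n_{k+1}).
\]
Divide $B_k=[a-w/k,\,a-w/(k+1)]$ by points $t_0<\dots<t_7$ into seven parts of equal length $\delta_k$. Then $\delta_k$ is of order $k^{-2}$, so $\ell_k=o(\delta_k)$. Let $\lambda_k$ be smooth with values in $[0,1]$, supported in the interior of $B_k$, and equal to $1$ on $[t_1,t_6]$. Define
\[
P(x)\propto\exp\Big(-x^2/2-\kappa^{-2}\sum_k\lambda_k(x)W(x/\ell_k)\Big).
\]
This function is upper semicontinuous at $a$ because $W\ge0$, and it has the stated regularity.

For $n_k\le n\le n_{k+1}$, and with $\zeta_i$ formed with $\ell=\ell_k$, consider the martingale
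\[
M_n=\ell_k\sum_{n_k\le i<n}\big(\zeta_i+C_0\theta(|\xi_i|-E|\xi|)\big).
\]
Let $\mathcal A_k$ be the event that $\max_n|M_n|>\delta_k/2$ or that $s_i|\xi_i|>\delta_k/2$ for some $n_k\le i<n_{k+1}$. By the inequalities of Doob and Chebyshev,
\[
\Pr(\mathcal A_k\mid\F_{n_k})=O(n_k\ell_k^2\delta_k^{-2})=O(k^4/n_k),
\]
which is summable.

Let $k$ be large, suppose that $\mathcal A_k$ does not occur, and let $n_k\le i<n_{k+1}$. Since $V$ is bounded on $[a-w,a]$, Lemma \ref{lem:order} and \eqref{eq:growth} show that $x_i\le t_2$ implies $x_{i+1}\le t_3$. If $x_i\in[t_2,t_5]$, then $x_{i+1}$ and $\ell_kT(\mu_i/\ell_k)$ are within $\delta_k/2+O(\ell_k)$ of $x_i$, so they lie in $[t_1,t_6]$. Lemma \ref{lem:step} then applies with $E_2=0$, as $E_1$ has Lipschitz constant at most $\theta/2+O(\ell_k)$. With \eqref{eq:theta} and $v<0$, it gives
\[
\ell_kG(x_{i+1}/\ell_k)-\ell_kG(x_i/\ell_k)\le M_{i+1}-M_i .
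\]
Over consecutive steps that start in $[t_2,t_5]$, the sequence therefore gains at most $\delta_k+O(\ell_k)<t_5-t_3$. So it cannot pass from $(-\infty,t_2]$ to $(t_5,\infty)$. In particular, $x_{n_k}\le\min B_k$ implies $x_i\le\min B_{k+1}$ for $n_k\le i\le n_{k+1}$.

Choose a large $k_0$ such that, given $\F_{n_{k_0}}$, with probability at least $1/2$ no $\mathcal A_k$ with $k\ge k_0$ occurs. The noise is unbounded below, so $\mu_{n_{k_0}-1}\le a-w-1$ with positive probability. For large $k_0$, Lemma \ref{lem:order} then gives $x_{n_{k_0}}\le a-w$. Hence, with positive probability, $x_i\le a$ for all $i\ge n_{k_0}$. By Theorem \ref{thm:limit}, the limit on this event is $a$.
\end{proof}

\section{Convergence in several dimensions}\label{s:multi}
Let $x_i$, $\xi_i$ and $g$ take values in $\R^\nu$, and let the normal density in \eqref{eq:seq} have covariance $c_i^2\,\mathrm{Id}$. We keep Assumption \ref{a:noise} and replace Assumption \ref{a:f} by the following.

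\begin{assumption}\label{a:multi}
$g$ is Borel, $|g(x)|\le C(1+|x|)$, and $\inf_{|x-\xt|\ge\delta}\,g(x)\cdot(x-\xt)/(1+|x|^2)>0$ for every $\delta>0$.
\end{assumption}

\begin{theorem}\label{thm:multi}
Let $P$ be a bounded, positive, continuous density on $\R^\nu$. Then $x_i\to\xt$ a.s.\ in each of the following cases.
\begin{enumerate}
\item[(i)] $c_i=O(s_i)$, and $V=V_0+V_1$ with $V_0\in C^1$, $|\nabla V_0(x)|=O(1+|x|)$ and $V_1(x)=o(|x|^2)$ as $|x|\to\infty$.
\item[(ii)] $c_i^2\omega(s_i)=o(s_i^2)$ for a modulus $\omega$ such that
\begin{equation}\label{eq:wmod}
V(x)-V(y)\le(1+|x|)^2\,\omega\Big(\frac{|x-y|}{1+|x|}\Big)\qquad\text{for all }x,y .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
We first reduce (i) to (ii). Let $\omega_0(r)$ be the supremum of $(V(x)-V(y))/(1+|x|)^2$ over $|x-y|\le r(1+|x|)$. It is bounded, since $0\le V(x)=O(1+|x|^2)$. It also tends to $0$ with $r$. Indeed, $V_0$ contributes $O(r)$. The contribution of $V_1$ is small for large $|x|$ by the growth condition, and for bounded $|x|$ by uniform continuity. The least concave majorant of $\omega_0$ is therefore a modulus satisfying \eqref{eq:wmod}.

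For (ii), put $D_i=x_{i+1}-\mu_i$ and $d_i=|D_i|/(1+|\mu_i|)$. The vector form of \eqref{eq:basic} and \eqref{eq:wmod} give $d_i^2\le2c_i^2\omega(d_i)$. As in Lemma \ref{lem:transp}(ii), $d_i=o(s_i)$, and so $|D_i|=o(s_i)(1+|x_i|)$. Let $e_i=\sum_{j\ge i}s_j\xi_j$, which tends to $0$, and let $w_i=x_i-\xt+e_i$. Then $w_{i+1}=w_i-s_ig(x_i)+D_i$, so that
\[
|w_{i+1}|^2\le|w_i|^2-2s_i\,g(x_i)\cdot(x_i-\xt)+o(s_i)(1+|x_i|^2).
\]
Fix $\delta>0$. By Assumption \ref{a:multi}, there is an $\eta>0$ such that, for large $i$, $|w_i|\ge2\delta$ implies $|w_{i+1}|^2\le|w_i|^2-\eta s_i$. Also, for large $i$, $|w_i|<2\delta$ implies $|w_{i+1}|\le3\delta$. Since $\sum s_i=\infty$, we get $\limsup|w_i|\le3\delta$. As $\delta$ was arbitrary, $x_i\to\xt$.
\end{proof}

\begin{remark}
The conditions on $c_i$ cannot be weakened for regular schedules. If $g$ acts coordinatewise and $P$ is the product of a prior from Theorem \ref{thm:nec} with normal densities, the first coordinate follows the one-dimensional sequence.
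\end{remark}

\section{Conclusion}\label{s:concl}
Whether the prior-information RM sequence finds the root for a whole class of priors depends on the size of $(c_i/s_i)^2$ times the oscillation of $\log P$ at scale $s_i$. For regular schedules, $c_i=O(s_i)$ is exactly what all continuous priors require, and $c_i^2\omega(s_i)=o(s_i^2)$ is exactly what the class $\mathcal C_\omega$ requires, whatever the nondegenerate noise law. With bounded noise and $c_i$ of the order of $s_i$, a steep step in a histogram prior can stop the sequence at a wrong point. Choosing $c_i=o(s_i)$ removes this risk.

We have not decided the boundary case $\rho(a)=h(a)$ of Theorem \ref{thm:jump}, nor found the weakest tail condition for unbounded noise. The effect of a rough prior on the rate of convergence is also open.

\end{document}
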